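\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\mathrm{Re}}
\renewcommand{\Im}{\mathrm{Im}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\jj}{\mathbf j}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{A direct proof of the pinning delay bound for multi-agent networks with transmission delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lu and Atay showed that a linear consensus network in which every node is reachable from a pinned node is stable for all transmission delays, provided that the pinning delay lies below the first value at which a certain frequency inequality fails. We give a short proof that uses one row of the characteristic matrix and elementary trigonometry. It needs neither continuation of characteristic roots nor the stability theorem for undelayed pinning. We also show that the bound is the best one that depends only on the pinning strength and the set of in-degrees of the pinned nodes. The supremum printed in the original statement has to be read as this first value, since an example shows that its literal reading is false.
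\end{abstract}

\section{Introduction}
Pinning control steers a network of agents to a prescribed state $s$ by applying feedback at a subset $\mathcal D$ of the nodes. When the links and the controllers both act with a lag, the linear model reads
\begin{equation}
\dot x_i=\sum_{j\ne i}A_{ij}\bigl(x_j(t-\tau_r)-x_i(t)\bigr)-cd_i\bigl(x_i(t-\tau_p)-s\bigr)
\label{model}
\end{equation}
for $i=1,\dots,n$. The numbers $A_{ij}\ge0$ are the link weights of a directed graph $\mathcal G$, and $c>0$ is the pinning strength. We have $d_i=1$ on $\mathcal D$ and $d_i=0$ elsewhere. The lags $\tau_r,\tau_p\ge0$ are called the \emph{transmission delay} and the \emph{pinning delay}. For the control to reach all agents, one needs the following hypothesis.

\textbf{(H)} The set $\mathcal D$ meets every strongly connected component of $\mathcal G$ that receives no link from another component.

Without delays, (H) implies stability \cite{CLL,LLR}. With delays, the main result of Lu and Atay \cite[Proposition~2]{LA} gives stability under (H) for all $\tau_r$ whenever $\tau_p<\tau_p^*$. Here $\tau_p^*$ is the first delay at which an inequality involving $c$ and the in-degrees of the pinned nodes fails. Their proof, the only one known to us, has three stages. Gershgorin's theorem and the undelayed result settle the case $\tau_p=0$. The same two tools then exclude purely imaginary roots for $\tau_p<\tau_p^*$. Finally, a theorem of Ruan and Wei \cite[Theorem~2.1]{RW} on the zeros of exponential polynomials shows that no root reaches the right half-plane as $\tau_p$ grows.

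Two other lines of work are close to ours. Diagonal dominance has long been used to prove stability independently of coupling delays \cite{Lewis,HS}. Scalar delay equations were analysed by Hayes \cite{Hayes} for real coefficients, and cases with complex coefficients are treated in \cite{Mat,Nis,KZ} by following roots across the imaginary axis or through the Lambert $W$ function.

In this paper, we prove the result of Lu and Atay directly. From any root in the closed right half-plane, we write down a frequency and a delay $\tau\le\tau_p$ at which the inequality fails. This removes the separate case $\tau_p=0$ and the appeals to \cite{CLL,LLR,RW}, and no other theorem takes their place. The whole proof is in Section~\ref{main}. The two later sections are complements: the first gives explicit estimates of $\tau_p^*$, and the second shows that no larger bound follows from the same data. The single-node criteria and the eigenvalue expansions of \cite{LA} are separate results and are not treated here.

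\section{Notation and Preliminaries}
We keep the notation of \cite{LA}; in particular, $\jj^2=-1$. There is a link from $j$ to $i$ exactly when $A_{ij}>0$, and $A_{ii}=0$. The weighted in-degree of node $i$ is $L_{ii}=\sum_jA_{ij}$. Put $K=\diag\{L_{11},\dots,L_{nn}\}$ and $D=\diag\{d_1,\dots,d_n\}$. In the variables $y_i=x_i-s$, the model becomes
\begin{equation}
\dot y=-Ky+Ay(t-\tau_r)-cDy(t-\tau_p).
\label{sys}
\end{equation}
Its characteristic roots are the complex numbers $\lambda$ for which
\begin{equation*}
M(\lambda)=\lambda I_n+K-Ae^{-\lambda\tau_r}+cDe^{-\lambda\tau_p}
\end{equation*}
is singular. As in \cite{LA}, ``stable'' means asymptotically stable, and we use the standard fact that \eqref{sys} is stable if and only if every characteristic root has negative real part \cite[Chapter~7]{HVL}.

Under (H), every node can be reached from $\mathcal D$ by a directed path. Indeed, following links backwards from component to component never revisits a component, so it ends in one without incoming links. The \emph{distance} of a node from $\mathcal D$ is the least number of links in such a path.

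\section{The bound on the pinning delay}\label{main}
The function introduced in \cite{LA} is
\begin{align}
F(\omega,c,l,\tau)&=c^2+\omega^2+2c\,[\,l\cos(\omega\tau)-\omega\sin(\omega\tau)]\nonumber\\
&=\bigl|\jj\omega+ce^{-\jj\omega\tau}+l\bigr|^2-l^2 .
\label{F}
\end{align}
The bound is the first delay at which its positivity fails at a pinned node:
\begin{multline}
\tau_p^*=\inf\{\tau\ge0:\ F(\omega,c,L_{ii},\tau)\le0\\
\text{for some }\omega\in\R,\ i\in\mathcal D\}.
\label{taustar}
\end{multline}
This is the quantity used in the proof in \cite{LA}. We compare it with the supremum printed there in Section~\ref{pairs}.

\begin{proposition}[Lu and Atay]\label{thm}
Under (H), system \eqref{sys} is stable for every $\tau_r\ge0$ and every $\tau_p\in[0,\tau_p^*)$.
\end{proposition}

\begin{IEEEproof}
Let $\lambda=a+\jj b$ be a characteristic root with $a\ge0$. We show that $\tau_p^*\le\tau_p$. Roots come in conjugate pairs, so we may take $b\ge0$.

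\emph{Step 1: choice of a node.}
Let $M(\lambda)\xi=0$ with $\max_i|\xi_i|=1$. Among the nodes with $|\xi_q|=1$, choose $q$ at the least distance from $\mathcal D$. Row $q$ gives
\begin{equation}
\bigl|\lambda+cd_qe^{-\lambda\tau_p}+L_{qq}\bigr|\le\sum_jA_{qj}|\xi_j|\le L_{qq}.
\label{row}
\end{equation}
If $q$ were not pinned, it would receive a link from a node $j$ closer to $\mathcal D$, and $|\xi_j|<1$ by the choice of $q$. Then \eqref{row} would give $|\lambda+L_{qq}|<L_{qq}$, contrary to $a\ge0$. Hence $q\in\mathcal D$, and $z=\lambda+ce^{-\lambda\tau_p}$ satisfies $|z+L_{qq}|\le L_{qq}$. In particular, $\Re(z)\le0$.

\emph{Step 2: choice of a frequency and a delay.}
With $r=ce^{-a\tau_p}\in(0,c]$ and $\varphi=b\tau_p\ge0$, we have
\begin{equation*}
\Re(z)=a+r\cos\varphi,\qquad \Im(z)=b-r\sin\varphi.
\end{equation*}
The first equation forces $\cos\varphi\le0$. Therefore $b>0$ and $c\cos\varphi\le\Re(z)\le0$. Take $\theta\in[\pi/2,\pi]$ with $c\cos\theta=\Re(z)$. From $\cos\varphi\le\cos\theta\le0$ we get $\sin\theta\ge|\sin\varphi|$, and also $\theta\le\varphi$, because the cosine exceeds $\cos\theta$ on $[0,\theta)$. Consequently,
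\begin{equation*}
\omega:=\Im(z)+c\sin\theta\ge b,\qquad
\tau:=\frac{\theta}{\omega}\le\frac{\varphi}{b}=\tau_p.
\end{equation*}
By construction, $\jj\omega+ce^{-\jj\omega\tau}=z$. So \eqref{F} gives
\begin{equation*}
F(\omega,c,L_{qq},\tau)=|z+L_{qq}|^2-L_{qq}^2\le0,
\end{equation*}
and $\tau_p^*\le\tau\le\tau_p$.
\end{IEEEproof}

\begin{remark}
Estimate \eqref{row} is Gershgorin's, as in \cite{LA}. Handling its equality case along paths is the classical argument for weakly diagonally dominant matrices \cite{Taussky,SC}. For $z=0$, Step~2 is the textbook proof that $\lambda+ce^{-\lambda\tau_p}$ has no zero with $\Re(\lambda)\ge0$ when $c\tau_p<\pi/2$. The simplification comes from noticing that this calculation works for every $z$ with $\Re(z)\le0$ and leaves $z$ unchanged, so that the disc condition carries over to the imaginary axis.
\end{remark}

\begin{remark}
The transmission delay enters only through $|e^{-\lambda\tau_r}|\le1$, and the pinning delay only through row $q$. The same proof therefore allows each link its own transmission delay, and each pinned node its own pinning delay in $[0,\tau_p^*)$.
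\end{remark}

\section{Weak and strong pinning}
The form \eqref{F} also yields explicit estimates of the bound. Write $\bar l=\max_{i\in\mathcal D}L_{ii}$.

\begin{proposition}\label{est}
For nonempty $\mathcal D$,
\begin{equation*}
\frac{\pi}{2\sqrt{c^2+2c\bar l}}\le\tau_p^*\le\frac{\pi}{2c}.
\end{equation*}
\end{proposition}

\begin{IEEEproof}
The upper estimate follows from $F(c,c,l,\pi/(2c))=0$. Suppose that $F(\omega,c,l,\tau)\le0$ with $0\le l\le\bar l$ and $\tau\ge0$, that is, $|\jj\omega+ce^{-\jj\omega\tau}+l|\le l$. Taking real parts gives $\cos(\omega\tau)\le0$, so $|\omega|\tau\ge\pi/2$. The triangle inequality gives $|\jj\omega+l|\le l+c$, so
\begin{equation}
\omega^2\le c^2+2c\bar l.
\label{freq}
\end{equation}
Together these prove the lower estimate.
\end{IEEEproof}

Combining Propositions~\ref{thm} and~\ref{est} gives a condition that involves no minimization.

\begin{corollary}
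Under (H), system \eqref{sys} is stable for all $\tau_r\ge0$ if $\tau_p\sqrt{c^2+2c\bar l}<\pi/2$.
\end{corollary}

The case $\tau_r=\tau_p=0$ is the undelayed theorem that the proof in \cite{LA} takes as an input. For a fixed network and fixed $\tau_p$, the condition holds for all small $c$. If $\tau_p$ depends on $c$ and $\limsup_{c\to\infty}c\tau_p<\pi/2$, it holds for all large $c$. Stability in these two regimes was derived in \cite[Section~V]{LA} by perturbation methods, for strongly connected graphs.

\section{Pinning pairs of nodes}\label{pairs}
The number $\tau_p^*$ depends only on $c$ and the set $\Lambda=\{L_{ii}:i\in\mathcal D\}$. We now show that these data admit no better bound. By a \emph{pair of weight $l$} we mean two pinned nodes with $A_{12}=A_{21}=l$.

\begin{proposition}\label{sharp}
Let $c>0$, and let $\Lambda\subset[0,\infty)$ be finite and nonempty. There are a network satisfying (H), with $\Lambda$ as its set of pinned in-degrees, and a delay $\tau_r\ge0$, such that \eqref{sys} is not stable at $\tau_p=\tau_p^*$.
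\end{proposition}

\begin{IEEEproof}
Take the disjoint union of one pair for each weight in $\Lambda$. By Proposition~\ref{est}, $0<\tau_p^*<\infty$. By \eqref{freq} and compactness, the infimum in \eqref{taustar} is attained, say with frequency $\omega$ and in-degree $l\in\Lambda$. Since $F(\omega,c,l,\tau)>0$ for $0\le\tau<\tau_p^*$, continuity gives $F(\omega,c,l,\tau_p^*)=0$. Also $\omega\ne0$, because $F(0,c,l,\tau)=c^2+2cl>0$. By \eqref{F}, we can therefore choose $\tau_r\ge0$ with
\begin{equation*}
\jj\omega+ce^{-\jj\omega\tau_p^*}+l=le^{-\jj\omega\tau_r}.
\end{equation*}
The vector equal to $1$ on the pair of weight $l$ and to $0$ elsewhere then lies in the kernel of $M(\jj\omega)$.
\end{IEEEproof}

The bound is printed in \cite[Eq.~(7)]{LA} as
\begin{equation*}
\hat\tau=\sup\Bigl\{\tau>0:\ \min_{\omega\in\R}\min_{i\in\mathcal D}F(\omega,c,L_{ii},\tau)>0\Bigr\}.
\end{equation*}
Clearly $\hat\tau\ge\tau_p^*$. The proof in \cite{LA} uses the positivity of $F$ at \emph{every} delay below the bound, which amounts to reading $\hat\tau$ as $\tau_p^*$. When the two numbers agree, Proposition~\ref{thm} is exactly the printed statement. When $\hat\tau>\tau_p^*$, the network of Proposition~\ref{sharp} contradicts the literal reading. Hence Proposition~\ref{thm} gives the printed statement for all data $(c,\Lambda)$ for which that statement is true.

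To see that the second case occurs, take a single pair of weight $1/8$ and $c=1$. Suppose that $F(\omega,1,1/8,\pi)\le0$. As $F$ is even in $\omega$, we may assume $\omega\ge0$. By \eqref{F},
\begin{equation*}
-\tfrac14\le\cos(\pi\omega)\le0,\qquad|\omega-\sin(\pi\omega)|\le\tfrac18 .
\end{equation*}
The second condition gives $\omega\le9/8$, and the first then gives $1/2\le\omega\le2/3$. On this interval $\sin(\pi\omega)-\omega\ge\sqrt3/2-2/3>1/8$, a contradiction. Thus $\hat\tau\ge\pi$. Yet for $\tau_r=0$ and $\tau_p=\pi/2$, system \eqref{sys} has the undamped solution $y_1=y_2=\cos t$.

In summary, under (H) a root in the closed right half-plane is always detected at a pinned node, where it determines an explicit delay $\tau\le\tau_p$ that violates the frequency inequality. This proves the bound of Lu and Atay, and pairs of pinned nodes show that it cannot be enlarged without further information about the network.

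\end{document}
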